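# Separating comb and multiple-handle inequalities is NP-hard in planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the support graph of an LP solution to the traveling salesman problem is planar, Letchford (2000) separates a super-class of the comb inequalities in polynomial time. Cook, Espinoza, and Goycoolea (2010) do the same for clique-tree inequalities with a fixed number of handles. We show that the passage to a super-class is unavoidable unless P = NP. Deciding whether a point of the subtour polytope violates a comb inequality is strongly NP-complete, even if its support graph is planar and has maximum degree five. The same reduction proves NP-hardness in planar graphs for the clique-tree, bipartition, star, and path inequalities, with or without an upper bound on the number of handles. Assuming P ≠ NP, it follows that combs can be separated in polynomial time over a minor-closed class of support graphs if and only if the class omits some planar graph.

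## 1 Introduction

Let $V$ be a set of $n$ cities and let $E$ be the edge set of the complete graph on $V$. A *tour* is a hamiltonian circuit of this graph, identified with its incidence vector. The symmetric traveling salesman problem (TSP) asks for a tour of least cost. The cutting-plane method of Dantzig et al. [8] solves a linear relaxation of the problem and then searches for valid inequalities that cut off its solution $x^*$; see Applegate et al. [1]. The *separation problem* for a class of inequalities is to return a violated member of that class, or to report that there is none.

For $S\subseteq V$, write $\delta(S)$ for the set of edges leaving $S$. Write $E(S:S')$ for the set of edges between disjoint sets $S$ and $S'$, and put $x(F)=\sum_{e\in F}x_e$. The *subtour polytope* consists of the vectors $x\ge0$ with $x(\delta(v))=2$ for all $v\in V$ and

$$x(\delta(S))\ge 2\qquad \forall\ \emptyset\ne S\subsetneq V. \tag{1}$$

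We always take $x^*$ to be a rational point of this polytope. Its *support graph* $G^*$ is formed by the edges with $x^*_e>0$.

A *comb* consists of a handle $H\subseteq V$ and an odd number $t\ge3$ of pairwise disjoint teeth $T_1,\dots,T_t$, each meeting both $H$ and $V\setminus H$. The corresponding inequality of Chvátal [5] and Grötschel and Padberg [14] is

$$x(\delta(H))+\sum_{j=1}^t x(\delta(T_j))\ge 3t+1. \tag{2}$$

Polynomial-time separation is known when all teeth have two nodes (Padberg and Rao [18]) and when the number of teeth is fixed (Carr [4]). Finet and Drouin-Touchette [9] recently proved that the problem is NP-hard for general support graphs.

For planar support graphs the known results have been positive. Fleischer and Tardos [10] either find a violated comb or certify that none is violated by the largest possible amount. Letchford [16] separates the domino-parity inequalities, which include the combs. Cook et al. [6] introduce the generalized domino-parity (GDP) inequalities, which include the standard multiple-handle classes, and use them to separate a super-class of the clique-tree inequalities with a fixed number of handles. The last two algorithms may return an inequality outside the classical class. They leave open whether the classical classes themselves can be separated in planar graphs.

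In this article we show that they cannot, unless P = NP. From an instance of planar vertex cover we construct a point $x^*$ with planar support. If the instance has a small cover, then $x^*$ violates a comb inequality. Otherwise $x^*$ satisfies all comb, clique-tree, bipartition, star, and path inequalities at once.

The hardness comes from the requirement that the teeth of a handle be disjoint. Using a large tooth at one place can prevent the handle from using small teeth at a distant place. We arrange such exclusions both inside and outside the handle, and together they represent an arbitrary planar graph.

Section 2 collects the classical inequalities in one subclass of the GDP inequalities. Section 3 studies the members of this subclass that are tight on a given set of tours. Our treatment of slack there refines that of Cook et al. [6], and our anchors play a role similar to Carr's backbones [4]. Section 4 constructs $x^*$. Section 5 proves the main result, Theorem 13, and derives its consequences.

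## 2 Classes of TSP inequalities

### 2.1 Domino-parity, bipartition, and star inequalities

A *domino* is a pair $(T',T)$ with $\emptyset\ne T'\subsetneq T\subsetneq V$. Take an odd number $t$ of dominoes and a set $H\subseteq V$. Let $F$ be the symmetric difference of $\delta(H)$ and all the sets $E(T':T\setminus T')$. The *domino-parity inequality* [16] is

$$x(F)+\sum_{(T',T)}\big(x(E(T':T\setminus T'))+x(\delta(T))\big)\ge 3t+1. \tag{3}$$

Here the sets $T$ may overlap.

A *bipartition inequality* (Boyd and Cunningham [3]) has pairwise disjoint handles and pairwise disjoint teeth. Each handle $H$ meets an odd number $t_H$ of teeth. Each tooth $T$ meets $\kappa_T\ge1$ handles and is contained in none. Put $\beta_T=\kappa_T/(\kappa_T-1)$ if the handles cover $T$, and $\beta_T=1$ otherwise. The inequality is

$$\sum_H x(\delta(H))+\sum_T\beta_T\,x(\delta(T))\ \ge\ \sum_H(t_H+1)+2\sum_T\beta_T. \tag{4}$$

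The *clique-tree inequalities* of Grötschel and Pulleyblank [15] form a subclass that contains the combs.

A *star inequality* (Fleischmann [11]) has nested handles $H_1\subset\dots\subset H_h$ and an odd number $t$ of disjoint teeth, each meeting $H_1$ and $V\setminus H_h$. It reads

$$\sum_i\alpha_i\,x(\delta(H_i))+\sum_j\gamma_j\,x(\delta(T_j))\ \ge\ (t+1)\sum_i\alpha_i+2\sum_j\gamma_j .$$

The weights are positive integers, and $\gamma_j$ is at least the total weight of any group of handles having the same intersection with $T_j$. The usual definition has one further condition, which we do not need. The *path inequalities* [17] form a subclass that contains the combs.

### 2.2 Aligned inequalities

Consider finite families of handles and teeth, all non-empty proper subsets of $V$, with repetitions allowed. Consider also an incidence relation $H\sim T$, so that we may speak of the teeth of a handle and the handles of a tooth. If $K$ is a set of handles of $T$, two nodes of $T$ are in the same *$K$-class* when no member of $K$ separates them.

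We call the system *aligned* if the following hold.

1. Each handle $H$ has an odd number $t_H$ of teeth. They are pairwise disjoint, and each meets both $H$ and $V\setminus H$.
2. Each tooth $T$, with $\kappa_T$ handles, is of one of two kinds.
   - It is *ordinary* if the sets $T\cap H$, for $H\sim T$, form a laminar family and divide $T$ into $\kappa_T+1$ classes. Then $\beta_T=1$.
   - It is *degenerate* if $\kappa_T\ge2$ and these sets partition $T$. Then $\beta_T=\kappa_T/(\kappa_T-1)$.

The associated *aligned inequality* is (4). It is a GDP inequality in which every half of a tooth is the intersection of the tooth with the corresponding handle. Note that $\kappa_T\le n$ and $t_H\le n$.

An ordinary tooth has a tree representation. The tree nodes are $T$ and the sets $T\cap H$, ordered by inclusion, and $H$ labels the edge from $T\cap H$ to its parent. The *piece* of a tree node is its set minus the sets of its children. There are $\kappa_T+1$ classes, so every piece is non-empty. The $K$-classes therefore correspond to the $|K|+1$ subtrees left after deleting the edges labeled by $K$.

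**Proposition 1.** *Every bipartition inequality and every star inequality is aligned.*

**Proof:** For a bipartition inequality, let $H\sim T$ when $H\cap T\neq\emptyset$.

For a star, take $\alpha_i$ copies of $H_i$ and $\gamma_j$ copies of $T_j$. For each $j$, group the handle copies by their intersection with $T_j$, and attach the members of each group to distinct copies of $T_j$. The condition on $\gamma_j$ makes this possible. Each handle copy receives $t$ disjoint teeth. On each tooth copy the handles induce a strictly increasing chain, so the tooth is ordinary. □

## 3 Properties of aligned inequalities

Fix an aligned system. Let $\sigma(x)$ be its *slack*, the left side of (4) minus the right side.

### 3.1 Dividing the slack between handles and teeth

For $H\sim T$ put $C(H,T)=E(T\cap H:T\setminus H)$. Let $F_H$ consist of the edges of $\delta(H)$ that lie inside no tooth of $H$. Then $F_H$ and the sets $C(H,T)$ partition $\delta(H)$.

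For a non-negative integer vector $w$, viewed as a multigraph, define

$$K_T(w)=\{H\sim T:\ w(C(H,T))=0\},$$

$$d_H(w)=w(F_H)+\sum_{T\sim H}|w(C(H,T))-1|,$$

$$s_T(w)=\beta_T\big(w(\delta(T))-2\big)-2|K_T(w)|.$$

Let $z_H(w)$ count the teeth $T$ of $H$ with $w(C(H,T))=0$. Then

$$d_H(w)=w(\delta(H))-t_H+2z_H(w). \tag{5}$$

Since $\sum_H z_H(w)=\sum_T|K_T(w)|$, we obtain

$$\sigma(w)=\sum_H\big(d_H(w)-1\big)+\sum_T s_T(w). \tag{6}$$

If $w$ is a tour, then $d_H(w)$ is odd by (5), and hence is at least 1.

**Lemma 2.** *Let $w$ be a connected multigraph with even degrees whose node set properly contains the tooth $T$. Then $s_T(w)=0$ or $s_T(w)\ge 2/n$. If $s_T(w)=0$, the components of the induced graph $w[T]$ are exactly the $K_T(w)$-classes. If in addition $T$ is degenerate, then $K_T(w)$ contains none or all of the handles of $T$.*

**Proof:** Put $K=K_T(w)$, and let $w[T]$ have $c$ components. Each component lies within one $K$-class and sends at least two edges out of $T$. Thus $s_T(w)\ge 2\beta_T(c-1)-2|K|$.

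If $T$ is ordinary, there are $|K|+1$ classes. So $s_T(w)\ge0$, and equality forces $c=|K|+1$.

Let $T$ be degenerate. If $|K|<\kappa_T$, there are again $|K|+1$ classes. Since $\beta_T>1$, we have $s_T(w)\ge0$, with equality only if $K=\emptyset$ and $c=1$. If $|K|=\kappa_T$, there are $\kappa_T$ classes, so $s_T(w)\ge0$, with equality only if $c=\kappa_T$.

Finally, $w(\delta(T))$ is even. Hence $s_T(w)$ is a multiple of $2$ in the ordinary case, and of $2/(\kappa_T-1)$ in the degenerate case. □

### 3.2 Tight handles and teeth

Fix a set $\Omega$ of tours. A handle $H$ is *tight* if $d_H(\tau)=1$ for all $\tau\in\Omega$. A tooth $T$ is *tight* if $s_T(\tau)=0$ for all $\tau\in\Omega$. A tooth is *clean* if it is tight and all of its handles are tight.

Let $H$ be tight and let $\tau\in\Omega$. Then $\tau(C(H,T))\le2$ for every tooth of $H$. By (5), one of two cases occurs.

- *High:* $\tau(\delta(H))=t_H+1$ and $z_H(\tau)=0$.
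- *Low:* $\tau(\delta(H))=t_H-1$ and $z_H(\tau)=1$. The edges of $\tau\cap\delta(H)$ then lie inside distinct teeth of $H$, so they form a matching.

**Lemma 3.** *Let $T$ be a tight tooth of a handle $H$. There are nodes $p\in T\cap H$ and $p'\in T\setminus H$ with the following property. For every $\tau\in\Omega$, any component of $\tau[T]$ containing an edge of $\delta(H)$ contains both $p$ and $p'$.*

We call $p$ and $p'$ the *anchors* of $(H,T)$.

**Proof:** Suppose $T$ is ordinary. Choose $p$ and $p'$ in the pieces at the two ends of the tree edge labeled $H$. If $e\in\tau\cap C(H,T)$, the tree path between the pieces containing the ends of $e$ uses this edge. It uses no edge labeled by $K_T(\tau)$. Thus $p$, $p'$, and $e$ lie in one $K_T(\tau)$-class, which is a component by Lemma 2.

If $T$ is degenerate and $\tau$ meets $C(H,T)$, Lemma 2 shows that $\tau[T]$ is connected. Any choice of $p$ and $p'$ then works. □

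Two tours form a *swap* at $(a,b,c,d)$ if one contains the path $a,b,c,d$ and the other is obtained by replacing it with $a,c,b,d$. A set *splits* the swap if its intersection with $\{a,b,c,d\}$ is $\{a,b\}$, $\{c,d\}$, $\{a,c\}$, or $\{b,d\}$.

Inspection shows that the two tours have different numbers of edges in $\delta(S)$ exactly when $S$ splits the swap. If $S$ does not split it, every edge of $\delta(S)$ in either tour shares an end with an edge of $\delta(S)$ in the other.

**Lemma 4.** *A swap formed by two tours of $\Omega$ is split by no tight handle and by no clean tooth.*

**Proof:** Let $\tau$ contain $a,b,c,d$ and let $\tau'$ contain $a,c,b,d$. Suppose a tight handle $H$ splits the swap. By symmetry, it separates $\{a,b\}$ from $\{c,d\}$.

Then $\tau'\cap\delta(H)$ is $\tau\cap\delta(H)$ together with $ac$ and $bd$. So $\tau$ is low and $\tau'$ is high. As $\tau$ is low, $bc$ lies inside a tooth of $H$. The edges $ac$ and $bd$ meet this tooth, so they lie inside no other tooth of $H$. It follows that $z_H(\tau')=1$, a contradiction.

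Now let $T$ be clean and let $H\sim T$. Since $H$ does not split the swap, the tours are both high or both low for $H$. If both are high, $H$ belongs to neither $K_T(\tau)$ nor $K_T(\tau')$. A low tour meets $C(H,T)$ exactly when $T$ contains an end of one of its edges in $\delta(H)$. By the observation preceding the lemma, if both are low then both meet $C(H,T)$ or neither does.

Hence $K_T(\tau)=K_T(\tau')$. Tightness of $T$ gives $\tau(\delta(T))=\tau'(\delta(T))$, so $T$ does not split the swap. □

## 4 Constructing planar LP solutions

### 4.1 From eulerian subgraphs to tours

Let $Q$ be a loopless plane multigraph with minimum degree at least two. We call its nodes *sites*. A *route* is a connected spanning subgraph of $Q$ with even degrees.

Define a simple graph $G_Q$ as follows. Replace each site of degree $m$ by a *ring* with node set $\mathbb Z_{6m}$, in which $i$ is adjacent to $i\pm1$ and $i\pm2$. The multiples of 6 are the *ports*. Attach the edges of $Q$ to distinct ports, in their cyclic order around the site, and call these edges *links*. We use the same name for a site and its ring.

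A ring is an antiprism, with the even nodes on one face. Hence $G_Q$ is planar, and it has maximum degree five. A tour of $G_Q$ is a *lift* of a route if its links are the edges of that route.

**Lemma 5.** *A lift of any route can be found in polynomial time. In each ring we may prescribe one interval lying strictly between two consecutive ports used by the route, and require that the lift traverse this interval in unit steps.*

**Proof:** In each ring list the used ports as $o_1,\dots,o_{2r}$, in cyclic order, with the prescribed interval between $o_1$ and $o_2$. Put $o_{2r+1}=o_1$. For $1\le i\le r$ let $L_i$ be the path

$$o_{2i-1},\ o_{2i-1}+1,\ \dots,\ o_{2i}-1,\quad o_{2i}+1,\ o_{2i}+3,\ \dots,\ o_{2i+1}-1,\quad o_{2i+1}-2,\ o_{2i+1}-4,\ \dots,\ o_{2i}.$$

These paths partition the ring. With the links of the route they form disjoint circuits covering $G_Q$.

For $1\le i<r$ and $o=o_{2i+1}$, consider replacing the edges $\{o-2,o-1\}\in L_i$ and $\{o,o+1\}\in L_{i+1}$ by $\{o-2,o\}$ and $\{o-1,o+1\}$. Different exchanges involve disjoint edges, and none alters a prescribed interval. Perform an exchange whenever its two old edges lie on different circuits; this merges the circuits.

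When no such exchange remains, the nodes of $L_i$ and $L_{i+1}$ lie on one circuit for every $i$. So each ring lies on one circuit. Since the route is connected, there is only one circuit. □

A set $\Omega$ of tours of $G_Q$ is *rich* if it contains a swap at every four consecutive nodes of every ring. Such a set uses every ring edge.

**Lemma 6.** *Let $\Omega$ be rich, let $S$ be a tight handle or a clean tooth, and let $X$ be a ring. In one of the sets $X\cap S$ and $X\setminus S$, any two nodes have cyclic distance at least three.*

**Proof:** Record membership in $S$ as a cyclic binary word. By Lemma 4, the word avoids $0011$, $1100$, $0101$, and $1010$. Thus, unless the word is constant, its runs alternate between length one and length at least two. □

We call the nodes of this sparse set *exceptional* for $S$. No ring edge joins two of them. We say that $S$ *holds* $X$ if it contains the non-exceptional nodes of $X$. If $S$ does not hold $X$, no edge of that ring lies inside $S$.

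A *visit* of a tour to a ring is a maximal subpath within the ring. It joins two distinct ports, and its second and third nodes are not ports. Hence every visit contains two adjacent non-port nodes.

**Lemma 7.** *Let $\Omega$ be rich, let a clean tooth $T$ hold a ring $X$, and let $\tau\in\Omega$. Mark one non-port node of $T$ in each visit of $\tau$ to $X$. Of the arcs into which the marks divide $\tau$, all but at most one lie inside $T$.*

**Proof:** The marks exist because two adjacent nodes cannot both be exceptional.

If $H\in K_T(\tau)$, then $\tau$ is low for $H$, and $\tau\cap\delta(H)$ is a matching. A non-port node exceptional for $H$ would have both of its tour edges in $\delta(H)$, so there is no such node. Thus no member of $K_T(\tau)$ separates two marks.

By Lemma 2, the marks lie in one component of $\tau[T]$. This component is a subpath of $\tau$, so it contains all the arcs except at most one. □

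### 4.2 From vertex covers to routes

Deciding whether a simple planar graph $J$ has a vertex cover of size at most $k$ is NP-complete [12]. We take $|V(J)|\ge2$ and $0\le k\le |V(J)|$.

By a standard argument, we may assume that the nodes of $J$ lie on a circle and that each edge is drawn inside or outside the circle, without crossings. Indeed, connect the components by temporary bridges and draw a closed curve closely around a spanning tree. Push the curve in to touch each node once. It crosses each non-tree edge twice, and we subdivide the edge at these two points. Each double subdivision raises the minimum size of a cover by exactly one [19]. Adjust $k$ accordingly and delete the temporary bridges. The size of $J$ grows only by a constant factor.

Replace each node $j$ by two consecutive points $j^+,j^-$ of the circle, called *variables*. Attach its inner edges to $j^+$ and its outer edges to $j^-$, and add an inner edge $j^+j^-$. Call all these edges *chords*. A truth assignment is *feasible* if every inner chord has a true end and every outer chord has a false end.

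A cover gives a feasible assignment: make $j^+$ true and $j^-$ false for $j$ in the cover, and do the opposite otherwise. Conversely, in a feasible assignment $j^+$ is true whenever $j^-$ is false. Hence $\{j: j^+\text{ is true}\}$ is a cover.

The circle and chords divide the plane into *cells*, each belonging to the inner or the outer *page*. Fix an arc of the circle between consecutive variables, and call the two cells beside it the *roots*. The cells of a page, joined across chords, form a rooted tree. Each chord thus separates a parent cell $P$ from a child cell $P'$. Name the ends of the chord $U$ and $W$, in either order.

The multigraph $Q$ has a *main site* for every variable and every cell. It is completed as follows.

1. Replace each chord by a *gadget*. This consists of a path $U,B,A,D,W$ through three new sites, together with edges $AP$ and $AP'$. Each of these six edges is doubled into an ordered *pair* of parallel edges.
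2. Join each cell to each variable on its boundary by a *bundle* of six parallel edges. For each chord, add one more edge to the bundle between $U$ and $P$.
3. Join the roots by two parallel edges $e_0,e_1$.
4. Join each $j^+$ to one incident outer cell by two parallel *price edges*.

Placing the site of each cell inside that cell gives a plane drawing of $Q$. The bundles connect all the main sites.

A *state* of a gadget specifies how many edges of each pair are used.

| State | $UB$ | $BA$ | $AD$ | $DW$ | $AP$ | $AP'$ |
|---|---|---|---|---|---|---|
| normal | 1 | 1 | 2 | 0 | 1 | 0 |
| reversed | 1 | 1 | 2 | 0 | 0 | 1 |
| through | 1 | 1 | 1 | 1 | 0 | 0 |
| closed at $W$ | 0 | 2 | 2 | 2 | 0 | 0 |
| closed at $P$ | 0 | 2 | 2 | 0 | 2 | 0 |
| closed at $P'$ | 0 | 2 | 2 | 0 | 0 | 2 |

In every state, $A$, $B$, and $D$ have even degree and are connected to a main site. For $i\in\{1,2\}$, *version $i$* of a state uses the $i$-th edge of each pair having entry 1.

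Let $R_i$ consist of all bundles, together with version $i$ of the normal state in every gadget. The additional bundle edges in item 2 make all degrees even, so $R_i$ is a route.

An *outlet* at a variable $X$, in a given page, is a modification that begins with one of three operations in that page.

- Delete one edge from the bundle between $X$ and a cell $P$.
- Put a gadget with $U=X$ into one of the closed states.
- Put a gadget with $W=X$ into the through state.

In the last two cases $P$ denotes the parent cell of the gadget. The modification then reverses every gadget on the tree path from $P$ to the root. An outlet changes the parity of the degree at $X$ and at the root of its page, and nowhere else.

Let $\mathcal R$ consist of the following subgraphs.

- (R1) $R_1$.
- (R2) $R_1+e_0+e_1$ and $R_2+e_0+e_1$.
- (R3) For $i=1,2$, every subgraph obtained from $R_i+e_0$ by applying an inner outlet and an outer outlet at the same variable, using version $i$ throughout.

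These are all routes, and there are polynomially many. Every edge of $Q$ is omitted by some member of $\mathcal R$. For each pair $DW$ or $AP'$, some member uses both of its edges.

### 4.3 The point $x^*$

Let $V$ be the node set of $G_Q$. Then $n=12|E(Q)|=O(|V(J)|)$.

We first build a rich set $\Omega$ of lifts of routes in $\mathcal R$. Include one lift of each route, and denote the chosen lifts of the two routes (R2) by $\tau_1$ and $\tau_2$. Any four consecutive ring nodes include at most one port, so some route in $\mathcal R$ uses no port among them. Lemma 5 gives a lift that traverses them in order. Include this lift and its swap partner.

Next, write $e_0=uv$ in $G_Q$. Choose a lift of $R_1$ containing the paths $u-1,u,u+1$ and $v-1,v,v+1$. Shortcutting $u$ gives a circuit $c^u$ of $G_Q$ on $V-u$, and shortcutting $v$ gives a circuit $c^v$ on $V-v$. Put

$$y^u=c^u+e_0,\qquad y^v=c^v+e_0,\qquad y=\tfrac12(y^u+y^v).$$

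The vector $y$ satisfies the degree equations. Both circuits cross every cut other than $\delta(u)$ and $\delta(v)$, so $y$ also satisfies (1).

Finally, for each $j\in V(J)$, let $\rho_j$ be a lift of the route formed by $R_1+e_0+e_1$ and the two price edges at $j^+$. Set $M=(2k+1)n^2$ and $Z=M|\Omega|+2k+1+|V(J)|$, and define

$$x^*=\frac1Z\Big(M\sum_{\tau\in\Omega}\tau+(2k+1)\,y+\sum_{j\in V(J)}\rho_j\Big). \tag{7}$$

This is a convex combination of points of the subtour polytope, and its support lies in $G_Q$. It is computable in polynomial time, and its common denominator $2Z$ is bounded by a polynomial in $n$.

## 5 Separating comb and multiple-handle inequalities in planar graphs

### 5.1 Step 1: From a cover to a violated comb

**Proposition 8.** *If $J$ has a vertex cover of size at most $k$, then $x^*$ violates a comb inequality by at least $1/Z$.*

**Proof:** Take the feasible assignment given by the cover. Let $H$ be a union of rings containing the inner cells and true variables, and excluding the outer cells and false variables. In each gadget, put $A$ on the side of $P$, put $B$ on the side of $U$, and put $D$ on the side of $W$. Only the pairs $BA$ and $AD$ of a gadget can lie in $\delta(H)$. Feasibility says that at most one of them does.

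Take as a *small tooth* the two ends of $e_0$, and likewise the two ends of every bundle edge and every $AD$ edge in $\delta(H)$. Whenever the pair $BA$ lies in $\delta(H)$, take $A\cup B\cup D$ as a *large tooth*.

The teeth are disjoint. They correspond to the edges of $R_1+e_0$ in $\delta(H)$, so their number is odd. It is at least three because some bundle is cut. We therefore have a comb.

Let $F$ consist of $e_1$ and the price edges in $\delta(H)$. Consider a vector $x$ supported in $G_Q$ and satisfying the degree equations. The small tooth $T$ of an edge $e$ has $x(\delta(T))=4-2x_e$. Hence the slack of the comb at $x$ is

$$x(F)+\sum_{\text{small}}(1-x_e)+\sum_{\text{large}}\big(x(UB)+x(BA)+x(DW)+x(AP)+x(AP')-3\big)-1. \tag{8}$$

The term of a large tooth equals 1 in the closed states and 0 in the other states.

For lifts of (R1) and (R2), the slack is zero. In (R3), an outlet at $X$ contributes 1 to (8) if $H$ separates $X$ from the cells of that page, and contributes 0 otherwise. Exactly one of the two outlets contributes, so the slack is again zero.

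The slack at $y$ is $-1$. At $\rho_j$ it is 2 if $j$ is in the cover and 0 otherwise. By (7), the slack at $x^*$ is at most $(2k-(2k+1))/Z=-1/Z$. □

### 5.2 Step 2: From a violated inequality to a cover

From now on, tightness refers to the set $\Omega$ of Section 4.3.

**Lemma 9.** *If $x^*$ violates an aligned inequality, then some aligned system has a handle $H$ such that:*

*(a) $H$ is tight and all of its teeth are clean;*

*(b) $d_H(y^u)=d_H(y^v)=0$;*

*(c) $d_H(\rho_j)>1$ for at most $k$ nodes $j$.*

**Proof:** Deleting a handle with only one tooth leaves an aligned system in which that tooth is ordinary. By (1), the deletion does not increase the slack at $x^*$. The same holds for deleting a tooth with no handles. We may thus assume that every handle has at least three teeth and every tooth has a handle. In particular, $|V\setminus T|\ge2$ for every tooth.

We claim that $s_T(y^u)+s_T(y^v)\ge0$. Lemma 2 applies to $y^u+e_0$ and $y^v+e_0$, which proves the claim when $e_0\notin\delta(T)$. Otherwise assume, by symmetry, that $u\notin T$ and $v\in T$. Lemma 2 then applies to $c^u$ as well, and

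$$s_T(y^u)=s_T(c^u)+\beta_T\ge\beta_T,\qquad s_T(y^v)=s_T(y^v+e_0)-\beta_T\ge-\beta_T.$$

By (6) and (7), we have $Z\sigma(x^*)=\sum_H a_H+\sum_T b_T$, where

$$a_H=M\sum_{\tau\in\Omega}(d_H(\tau)-1)+(2k+1)\Big(\frac{d_H(y^u)+d_H(y^v)}2-1\Big)+\sum_j(d_H(\rho_j)-1),$$

$$b_T=M\sum_{\tau\in\Omega}s_T(\tau)+(2k+1)\frac{s_T(y^u)+s_T(y^v)}2+\sum_j s_T(\rho_j).$$

Always $a_H\ge-(2k+1)$ and $b_T\ge0$. A handle that is not tight has $a_H\ge2M-(2k+1)\ge(2k+1)n^2$. A tooth that is not tight has $b_T\ge2M/n\ge(2k+1)n$.

Suppose every handle with $a_H<0$ has a tooth that is not clean. Charge $2k+1$ to that tooth if it is not tight, and otherwise to one of its handles that is not tight. A tooth is charged at most $n$ times and a handle at most $n^2$ times. The bounds above cover all the charges, so $\sigma(x^*)\ge0$, a contradiction.

Hence some handle has $a_H<0$ and only clean teeth, which gives (a). The graphs $y^u$ and $y^v$ have the same odd-degree nodes, so $d_H(y^u)+d_H(y^v)$ is even by (5). Since $a_H<0$, this sum is zero, which gives (b). Finally, $\sum_j(d_H(\rho_j)-1)<2k+1$, and each non-zero term is at least 2. This gives (c). □

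Fix such a handle $H$. In the rest of this subsection, "tooth" means a tooth of $H$, and $C(T)$ stands for $C(H,T)$. Two rings are *opposite* if $H$ holds exactly one of them.

By (b), each of $y^u\cap\delta(H)$ and $y^v\cap\delta(H)$ is a matching with one edge inside each tooth and no other edges. A node with two ring edges in either graph is therefore not exceptional for $H$. This covers all non-port nodes and the ends of $e_0$ and $e_1$.

Since $y^u(\delta(H))=t_H$ is odd, we have $e_0\in\delta(H)$. Thus the roots are opposite and $e_1\in\delta(H)$.

**Lemma 10.** *No tooth holds the ring of a main site.*

**Proof:** Suppose $T$ holds a main ring $X$, and let $Y$ be joined to $X$ by a bundle. Apply Lemma 7 to $\tau_1$. Each arc contains exactly two links at $X$, and $\tau_1$ uses at least six edges of the bundle. Thus at least two arcs inside $T$ contain a complete visit to $Y$. Consequently $T$ holds $Y$.

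If $X$ and $Y$ were opposite, each of these arcs would cross $\delta(H)$ at least twice. This would give $\tau_1(C(T))\ge4$, which is impossible for a tight handle.

Continuing along the bundles, we find that no two main rings are opposite. But the roots are opposite. □

Call a link *permanent* if it belongs to both $\tau_1$ and $\tau_2$. Within a gadget, only the $AD$ edges are permanent.

**Lemma 11.** *The following hold.*

*(a) For $i=1,2$, every tooth has $\tau_i(C(T))=1$, and every edge of $\tau_i\cap\delta(H)$ other than $e_1$ lies inside a tooth. Moreover, $\tau_i(\delta(H))=t_H+1$.*

*(b) Every node exceptional for $H$ is an end of a permanent link.*

*(c) If an anchor of $(H,T)$ lies in a ring that $T$ does not hold, then it is an end of a permanent link.*

**Proof:** Suppose $e_1$ lies inside a tooth $T$. By Lemma 10, $e_1$ is an entire component of $G_Q[T]$. Lemma 3, applied to $\tau_1$, shows that its ends are the anchors. The same lemma then shows that no other edge of $C(T)$ is used by a tour in $\Omega$.

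However, $y^u$ has an edge in $C(T)$. This edge is not $e_1$, and every edge of $y^u$ is used by some tour in $\Omega$. This contradiction proves that $e_1\in F_H$. Part (a) now follows from $d_H(\tau_i)=1$.

A node that is not an end of a permanent link has two ring edges in $\tau_1$ or in $\tau_2$. If it were exceptional for $H$, both edges would be in $\delta(H)$, contrary to (a). This proves (b).

By (a) and Lemma 3, an anchor is incident with an edge of $\tau_i[T]$ for both values of $i$. If $T$ does not hold its ring, that edge must be a link. Each port has only one link, so (c) follows. □

**Proposition 12.** *If $x^*$ violates an aligned inequality, then $J$ has a vertex cover of size at most $k$.*

**Proof:** Take $H$ as above. We prove two claims about each gadget.

*Claim 1: None of the pairs $UB$, $AP$, $AP'$, $DW$ joins opposite rings.*

Suppose such a pair $\{e,e'\}$ does. Its edges are not permanent, so both belong to $\delta(H)$ by Lemma 11(b). Let $o,o'$ be their ends in the main ring. By Lemma 10, no ring edge at $o$ or $o'$ lies inside a tooth. By Lemma 11(c), neither node is an anchor.

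First, no $\tau\in\Omega$ and no tooth $T$ satisfy $\tau\cap C(T)=\{e\}$. Otherwise the component of $\tau[T]$ containing $e$ would be a path ending at $o$. The node $o$ would be its only node on that side of $\delta(H)$, and so would be an anchor. The same holds for $e'$.

For $UB$ and $AP$, the tour $\tau_1$ uses one edge of the pair. This already contradicts Lemma 11(a).

For $AP'$ and $DW$, choose $\tau\in\Omega$ using both edges. Each lies either in $F_H$ or in a set $C(T)$ containing two edges of $\tau$. Since $d_H(\tau)=1$, we must have $\tau\cap C(T)=\{e,e'\}$ for a single tooth $T$. By Lemma 3, both edges belong to one component of $\tau[T]$. This is a path from $o$ to $o'$, with all other nodes on the other side of $\delta(H)$. One of $o,o'$ is therefore an anchor, again a contradiction.

*Claim 2: The rings $B$ and $D$ are not both opposite to $A$.*

Suppose they are. The $BA$ edge of $\tau_1$ is not permanent. By Lemma 11(a,b), it is the only edge of $\tau_1$ in $C(T)$ for some tooth $T$. If $T$ did not hold $A$, the end of this edge in $A$ would be an anchor, contrary to Lemma 11(c). So $T$ holds $A$.

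The tour $\tau_1$ visits $A$ exactly twice. Of the two arcs in Lemma 7, one passes through $D$ and the other passes through $B$. Each crosses $\delta(H)$ at least twice, and one of them lies inside $T$. Hence $\tau_1(C(T))\ge2$, contrary to Lemma 11(a).

*The cover.* Declare a variable true if its ring is on the side of the inner root. By Claim 1, all cells of a page, and all its rings $A$, are on the side of its root. Also $B$ is on the side of $U$, and $D$ is on the side of $W$. Claim 2 now says that the assignment is feasible. Thus $\{j:j^+\text{ is true}\}$ is a cover.

Let $j$ belong to this cover. Both price edges at $j^+$ lie in $\delta(H)$, and the remaining links of $\rho_j$ are those of $\tau_1$. By Lemma 11(b), each of these two tours has exactly one ring edge in $\delta(H)$ for each exceptional node. Therefore

$$\rho_j(\delta(H))=\tau_1(\delta(H))+2=t_H+3.$$

Equation (5) gives $d_H(\rho_j)\ge3$. By Lemma 9(c), the cover has at most $k$ nodes. □

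### 5.3 The complexity of separation

Propositions 8 and 12 together give the main result.

**Theorem 13.** *Consider points $x^*$ of the subtour polytope whose support graph is planar with maximum degree at most five, and whose entries have a common denominator bounded by a fixed polynomial in $n$. It is NP-hard to distinguish between the following cases:*

*(a) $x^*$ violates a comb inequality;*

*(b) $x^*$ satisfies every aligned inequality.* □

**Corollary 14.** *For points of the subtour polytope with planar support, separation is strongly NP-hard for every class of aligned inequalities that contains the combs. This includes the comb, clique-tree, bipartition, star, and path inequalities, and the members of each class having at most $h$ handles, for any $h\ge1$. For the first three classes, deciding whether a violated member exists is NP-complete.*

**Proof:** Apply Proposition 1 and Theorem 13. For the first three classes, the handles and teeth form a certificate of polynomial size. □

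**Corollary 15.** *Given a planar graph with edge costs, it is NP-hard, under Turing reductions, to find a least-cost point of the subtour polytope that is supported in the graph and satisfies all comb inequalities. The same holds for clique-tree inequalities and for bipartition inequalities.*

**Proof:** These polytopes are defined by inequalities of polynomial encoding length. For such polytopes, separation reduces in polynomial time to linear optimization [13]. Apply this reduction with the graph $G_Q$ and the point $x^*$. □

Our hardness result for combs is matched by a routine dynamic program. For the facts on tree-width used below, see Cygan et al. [7].

**Proposition 16.** *If $G^*$ has tree-width $b\ge2$, comb separation can be solved in time $b^{O(b)}$ times a polynomial in the input length.*

**Proof:** The slack of a comb at $x^*$ equals

$$x^*(F_H)-1+\sum_T\Big(\tfrac12\big[x^*(\delta(T))+x^*(\delta(T\cap H))+x^*(\delta(T\setminus H))\big]-3\Big).$$

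By (1), each summand is non-negative. It is at least 1 if $G^*[T]$ is disconnected. So the teeth of a violated comb are connected. We may also allow $t=1$, since (2) then follows from (1).

Compute a tree decomposition of width $O(b)$ and process it from the leaves. A state at a bag records:

- which nodes of the bag belong to $H$;
- the intersections of the teeth with the bag;
- for each tooth meeting the bag, which sides of $\delta(H)$ it has met so far;
- the parity of the number of completed teeth.

There are $b^{O(b)}$ states. The coefficient of an edge in (2) is determined by the state at any bag containing its ends. A connected tooth never reappears after leaving the current bag. At that moment we check that it has met both sides, and subtract 3 from the objective. The best final state with an odd number of teeth gives a violated comb whenever one exists. □

**Corollary 17.** *Consider comb separation for points of the subtour polytope.*

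*(a) Let the support graphs range over a fixed minor-closed class. The problem is solvable in polynomial time if the class omits some planar graph, and is NP-hard otherwise.*

*(b) For planar support graphs it is solvable in time $2^{O(\sqrt n\log n)}$. Assuming the exponential time hypothesis, it is not solvable in time $2^{o(\sqrt n)}$. Both bounds suppress factors polynomial in the input length.*

**Proof:** Graphs excluding a fixed planar minor have bounded tree-width [20], and planar graphs have tree-width $O(\sqrt n)$. Proposition 16 therefore gives both algorithms. Theorem 13 gives the hardness in (a). Under the exponential time hypothesis, planar vertex cover on $m$ nodes cannot be solved in time $2^{o(\sqrt m)}$ [7, Chapter 14]. Our construction has $n=O(m)$, which proves the lower bound in (b). □

It is instructive to run Letchford's algorithm on the point (7). Make every variable false, define $H$ as in Proposition 8, and regard the teeth as dominoes, with $(B,A\cup B\cup D)$ for a large tooth. Some small teeth now lie inside large ones. This is allowed in (3), and the slack is still given by (8). Its value at $x^*$ is $-(2k+1)/Z$.

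Thus every point we construct violates a domino-parity inequality, and one can be found in polynomial time. Boyd et al. [2] showed that domino-parity inequalities include facets other than combs. Theorem 13 shows that, in planar graphs, going beyond combs is also necessary for efficient separation, unless P = NP.

Our construction has two limitations. The point $x^*$ is not a vertex of the subtour polytope, and the violation guaranteed by Proposition 8 is only inverse polynomial. We do not know whether planar comb separation remains hard at vertices. Nor do we know whether, for each fixed $\varepsilon>0$, a violated comb can be found in polynomial time in planar graphs whenever some comb is violated by at least $\varepsilon$. The algorithm of Fleischer and Tardos [10] handles $\varepsilon=1$.
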